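# The Sample Size Cost of Sequential Selection in Mutual Information Based Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential matching method ranks the control pool once and returns a prefix of the ranking as the control group. This paper determines how much sample size this restriction can cost when balance is measured by the sum of the mutual informations between the treatment and the individual covariates, with the two groups weighted equally. There are $K$ covariates with at most $B$ bins each, and every bin holds at least a $1/(2B)$ share of the treated units. For every control group, the ranking must offer a prefix with at least $1/c$ of its size and at most $\beta\ge2$ times its imbalance, up to an additive term that vanishes as the prefix grows. The best worst-case factor $c$ is $1$ for one covariate, $\Theta(1+\log B/\log\beta)$ for two, and $\Theta(1+KB\log K/\log\beta)$ for $K\ge3$. The lower bounds hold regardless of computing time. The upper bounds are attained by convex programming and rounding. In contrast, the existing lexicographic heuristic has no finite factor, even with two binary covariates.

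**Keywords:** Observational Causal Inference, Mutual Information, Sequential Selection, Matching Frontier, Incremental Optimization

## 1. Introduction

An analyst who selects controls for an observational study wants a group that is large and that resembles the treated units. The acceptable compromise is seldom known in advance. It is therefore convenient to rank the controls once and decide afterwards where to cut the list.

Sun and Nikolaev (2016) take this approach to matching by mutual information (MI). For the joint covariate distribution, they observe that optimal groups of successive sizes can be chosen to be nested. For the marginal distributions, which their experiments favor, they prove the problem NP-hard and propose a sequential heuristic. Hardness, however, does not say whether a good ranking exists. This paper asks: *with unlimited computing time, how much must be lost by insisting that the control groups be nested?*

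A loss can arise because some controls are scarce. The same units may be needed to remove a slight imbalance from a small group and a greater imbalance from a large group. Once they have been combined with the companions that suit the first purpose, they are of no help with the second.

First, this paper determines the worst-case trade-off between lost size and lost balance, up to absolute constants, under the weighting and bin assumptions stated in the abstract (Theorem 2). If the MI is allowed to double, the size factor has order $1$, $\log B$ and $KB\log K$ for one, two and $K\ge3$ covariates, respectively. The loss persists in arbitrarily large samples, so it is not a rounding effect.

Second, this paper gives a ranking algorithm that attains these orders. Its guarantee holds for every prefix and is bounded independently of the pool size. The heuristic of Sun and Nikolaev is shown to admit no such guarantee.

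Section 2 reviews earlier work, and Section 3 states the problem and the main theorem. Sections 4 and 5 prove the upper and lower bounds. Sections 6 and 7 discuss limitations and conclude. The construction for many covariates is in Appendix A.

## 2. Sequential Selection in Matching and Related Problems

The starting point is Theorem 7 of Sun and Nikolaev (2016) on nested optima for the joint problem. Nestedness holds there because the objective is separable and convex in the bin counts. Their linear selection index only approximates the exact marginal cost. For example, with treated counts $(1,4)$ and two controls to select, it chooses $(0,2)$, whereas $(1,1)$ has smaller MI. No result below relies on the optimality of that index.

Cardinality matching (Zubizarreta et al., 2014) finds a largest sample that meets given balance constraints. King et al. (2017) consider all sizes together, and compute the resulting balance–sample size frontier for several metrics by successive pruning. The present paper measures how closely any nested family can follow the frontier of marginal MI. For a single size, Hochbaum and Rao (2020) show that minimizing absolute marginal imbalance is polynomial with two covariates and NP-hard with three. Theorem 2 finds a separation at the same place that does not involve computation.

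In committee selection, Lang and Skowron (2018) study prescribed marginals and note that their optimal rules are not monotone in the committee size. Their failure is the rounding phenomenon known as the Alabama paradox. The additive term used here absorbs effects of that kind.

Nested solutions have also been studied for medians, where a constant size factor suffices (Chrobak et al., 2008), and for broad classes of maximization problems (Bernstein et al., 2022). The notion of a size factor and the use of geometrically spaced optima come from that literature. Its guarantees do not apply here: adding units can worsen balance, and the union of two overlapping balanced groups need not be balanced.

## 3. Problem Definition

This section fixes a common scale for groups of different sizes and then states the ranking problem.

### 3.1 Comparing Control Groups of Different Sizes

Let $\mathcal T$ be the treatment group and $\mathcal C$ the control pool. Each of $K$ covariates is divided into at most $B$ marginal bins, where $B\ge2$. A covariate may have a single bin. Let $p_m$ be the share of $\mathcal T$ in marginal bin $m$. The data form a **$(K,B)$-instance** if $p_m\ge1/(2B)$ for all $m$. This holds, for example, when the bins are approximate quantile intervals of the treated units. The control pool is unrestricted.

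Let $\mathcal B$ be the set of joint bins occupied by controls, let $L=|\mathcal B|$, and let $C_b$ be the number of controls in $b\in\mathcal B$. Let $A$ be the zero-one matrix whose column $a_b$ indicates the $K$ marginal bins containing $b$.

A control group is a nonempty subset of $\mathcal C$ and is identified with its vector of joint bin counts. A *fractional group* is any nonzero real vector $x$ with $0\le x\le C$. Its size is $|x|=\sum_bx_b$, and its vector of marginal shares is $\bar x=Ax/|x|$.

With empirical group weights, MI tends to zero as either group comes to outnumber the other, however poor the balance. To compare different sizes, give the two groups equal total weight. With $t$ the treatment indicator, the marginal objective becomes

$$D(x)=\sum_{k=1}^K I(t;X_k)=\frac12\sum_m\left[\bar x_m\ln\frac{2\bar x_m}{\bar x_m+p_m}+p_m\ln\frac{2p_m}{\bar x_m+p_m}\right].$$

This is the MIM-Marginal objective of Sun and Nikolaev when $|x|=|\mathcal T|$. Corollary 10 returns to their weighting at other sizes. It is convenient to work with

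$$\delta(x)=\left(\sum_m\frac{(\bar x_m-p_m)^2}{\bar x_m+p_m}\right)^{1/2}.$$

The comparison between $D$ and $\delta$ below is due to Topsøe (2000).

**Lemma 1** *In a $(K,B)$-instance, all nonzero $x,y\ge0$ satisfy:*

*(a) $\frac14\delta(x)^2\le D(x)\le\frac{\ln2}{2}\delta(x)^2$ and $\delta(x)^2\le2K$. In particular, $D(x)\le K$.*

*(b) $\delta(x+y)\le\max\{\delta(x),\delta(y)\}$.*

*(c) $|\delta(x)-\delta(y)|\le3\sqrt B\,\|\bar x-\bar y\|_2$.*

*(d) $\|\bar x-p\|_1\le\sqrt{2K}\,\delta(x)$.*

**Proof** Put $z=(\bar x_m-p_m)/(\bar x_m+p_m)\in[-1,1]$. Bin $m$ contributes $\frac14(\bar x_m+p_m)\sum_{j\ge1}z^{2j}/(j(2j-1))$ to $D$, and the series lies between $z^2$ and $2z^2\ln2$. Since $\sum_m(\bar x_m+p_m)=2K$, this gives (a), and the Cauchy–Schwarz inequality gives (d). Part (b) follows from the convexity of $q\mapsto(q-p_m)^2/(q+p_m)$. For (c), the derivative of $(q-p_m)/\sqrt{q+p_m}$ is $(q+3p_m)/(2(q+p_m)^{3/2})$, which lies between $0$ and $3/(2\sqrt{p_m})\le3\sqrt B$. ■

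### 3.2 The Ranking Problem

Any method that only adds units, or only prunes them, produces a ranking of $\mathcal C$.

**Given:** a $(K,B)$-instance, a balance factor $\beta\ge2$, a size factor $c\ge1$, and a remainder function $r$ with $r(N)\to0$ as $N\to\infty$.

**Objective:** find a ranking of $\mathcal C$ such that, for every control group $\mathcal S^*$, some prefix $\mathcal S$ satisfies

$$|\mathcal S|\ge|\mathcal S^*|/c\qquad\text{and}\qquad D(\mathcal S)\le\beta D(\mathcal S^*)+r(|\mathcal S|).\tag{1}$$

Let $c_\beta(K,B)$ be the infimum of those $c\ge1$ for which a single function $r$ makes this possible in all $(K,B)$-instances. Thus $r$ may depend on $K,B,\beta$ and $c$, but not on the data.

**Theorem 2** *For all $B\ge2$ and $\beta\ge2$,*

$$c_\beta(K,B)=\begin{cases}1,&K=1,\\[2pt] \Theta\!\left(1+\dfrac{\log B}{\log\beta}\right),&K=2,\\[8pt] \Theta\!\left(1+\dfrac{KB\log K}{\log\beta}\right),&K\ge3.\end{cases}$$

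*The implied constants are absolute. The upper bounds hold with $r(N)=O((KB)^4\log^2(2N)/N^2)$.*

**Proof** See Section 4 for the upper bounds and Section 5 for the lower bounds. ■

## 4. Solution Approaches

This section first examines greedy rules, and then develops an algorithm that rations the scarce units.

### 4.1 Analyses of Greedy Rules

**Proposition 3** *For $K=1$, requirement (1) can be met with $c=1$, $\beta=2$ and $r(N)=O(B^3/N^2)$.*

**Proof** Put $x_b(\lambda)=\min\{C_b,\lambda p_b\}$. At a fixed size, the partial derivatives of $\delta^2$ are a common increasing function of $x_b/p_b$. By convexity, $x(\lambda)$ therefore minimizes $\delta$ among fractional groups of its size.

Give the $j$-th unit of bin $b$ the key $j/p_b$, and rank by increasing key. A prefix $\mathcal S$ of size $N$ with last key $\lambda$ has counts between $x_b(\lambda)-1$ and $x_b(\lambda)$. Both $\mathcal S$ and the vector $x(\lambda')$ of size $N$ are then within $\ell_1$ distance $B$ of $x(\lambda)$. By Lemma 1(c), $\delta(\mathcal S)\le\delta(\mathcal S^*)+6B^{3/2}/N$ for every $\mathcal S^*$ of size $N$. Lemma 1(a) completes the proof, because $2\ln2<2$. ■

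Let $S_m$ and $T_m$ count the selected and the treated units in marginal bin $m$. Algorithm 4 of Sun and Nikolaev lists, for each available joint bin, its $K$ ratios $(S_m+0.47)/T_m$ in decreasing order. It then takes a unit from a bin whose list is lexicographically smallest.

**Proposition 4** *For every $\beta$, $c$ and $r$, this rule violates (1) in some $(2,2)$-instance.*

**Proof** Choose an odd $n\ge3$ with $z=(n+1)^2/4\ge4c$, and put $P=n(n+2)$. Let the treated shares in the first bins of the two covariates be $(n+1)/(2n)$ and $(n+3)/(2n+4)$. They differ by $1/P$. For a large integer $H$, put $Hz+1$ controls in joint bin $(1,2)$ and $HzP$ controls in each other joint bin.

The two ratios of the first covariate never tie, since a tie would make $2\cdot0.47$ an integer. The same holds for the second covariate. While all joint bins are available, the rule therefore picks the smaller ratio in each covariate separately. The two sequences of choices have periods $n$ and $n+2$, and each period reproduces the treated shares exactly.

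The periods are coprime. By the Chinese remainder theorem, each block of $P$ steps uses bin $(1,2)$ exactly $z$ times and bin $(2,1)$ exactly $(n-1)(n+3)/4=z-1$ times. This continues for $H$ blocks. In every later prefix, the count in $(1,2)$ thus exceeds the count in $(2,1)$ by at most $H+1$.

Consequently, in every prefix of size at least $4HP$, the first-bin share of covariate 1 exceeds that of covariate 2 by at most $1/(2P)$. By Lemma 1, $D$ is then bounded below by a positive number independent of $H$.

On the other hand, there is a group of size $HzP\ge4cHP$ with $D=0$. Its counts in bins $(1,1),(1,2),(2,1),(2,2)$ are $Hz$ times $n(n+3)/2,\ 1,\ 0,\ (n-1)(n+2)/2$. So (1) fails for large $H$. ■

### 4.2 A Proximity-Based Ranking Algorithm

The algorithm combines fractional optima of geometrically increasing sizes. These are chosen so that only a few of them compete for any one joint bin.

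Let $\kappa\ge1$ be the largest absolute value of a square subdeterminant of $A$. Hadamard's inequality gives $\kappa\le K^{KB/2}$. For $K=2$, the matrix $A$ is the incidence matrix of a bipartite graph, so $\kappa=1$.

Two standard tools are needed. The first is a proximity bound of the kind in Cook et al. (1986); see also Ekbatani et al. (2021).

**Lemma 5** *Let $q'$ and $q''$ lie in a box $Q\subset\mathbb R^{\mathcal B}$. Let $q$ minimize $\|q-q'\|_1$ subject to $q\in Q$ and $Aq=Aq''$. Then $\|q-q'\|_\infty\le\kappa\|Aq''-Aq'\|_1$.*

**Proof** Put $v=q-q'$. Call a vector conforming if each of its nonzero entries has the sign of the corresponding entry of $v$. No nonzero conforming vector lies in $\ker A$, since subtracting a small multiple of it would improve $q$. Hence the conforming solutions $v'$ of $Av'=Av$ form a bounded polyhedron containing $v$. Its vertices are supported on linearly independent columns of $A$. By Cramer's rule, their entries are at most $\kappa\|Av\|_1$ in absolute value. ■

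The second tool combines the rounding argument of Beck and Fiala (1981), in the multicolor form of Doerr and Srivastav (2003), with the following theorem of Grinberg and Sevast'yanov (1980). In an $n$-dimensional normed space, vectors of norm at most one with sum zero can be ordered so that every partial sum has norm at most $n$.

**Lemma 6** *Let $x_1,\dots,x_{I+1}\ge0$ sum to $C$. There is a ranking, divided into consecutive phases $1,\dots,I+1$, with the following property. A prefix that ends after a fraction $\lambda$ of phase $i$ differs from $x_1+\dots+x_{i-1}+\lambda x_i$ by at most $\rho_i=2(K+1)i+KB$, both in size and in every marginal count.*

**Proof** Assign each unit of bin $b$ to phase $i$ with weight $x_i(b)/C_b$. Each weight enters $K+1$ counts, namely the phase size and $K$ marginal counts of that phase.

Suppose that $F>0$ weights lie strictly between zero and one, and freeze the others. Preserve the total weight of each unit, which requires at most $F/2$ equations. Also preserve each count that contains more than $2(K+1)$ unfrozen weights, which requires fewer than $F/2$ equations. There is a nonzero direction satisfying all these equations. Move along it until another weight becomes integral, and repeat.

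A count changes only after at most $2(K+1)$ of its weights remain unfrozen, so its final error is at most $2(K+1)$. Within each phase, apply the ordering theorem to the centered vectors $a_b$ of its units, using the maximum norm in dimension at most $KB$. ■

Put $\theta=\beta^{1/8}$ and $\tau=1/(600L\sqrt{KB})$.

---

**Algorithm 1** Proximity-based ranking

1. For each power of two $s$ with $1\le s\le|\mathcal C|$, find the minimum $\delta^*(s)$ of $\delta$ over fractional groups of size $s$.
2. Divide these sizes into classes by the value of $\lfloor\log_\theta\delta^*(s)\rfloor$, with a separate class for $\delta^*(s)=0$. Let $s_1<\dots<s_I$ be the largest sizes in the classes. Put $\delta_i=\delta^*(s_i)$, and let $s_iq_i^*$ be a corresponding minimizer.
3. Put $q_I=q_I^*$. For $i=I-1,\dots,1$, let $q_i$ minimize $\|q-q_{i+1}\|_1$ subject to $Aq=Aq_i^*$ and $0\le q\le C/s_i$.
4. Put $z_i(b)=s_iq_i(b)$ if $C_b>\tau s_i\delta_i$, and $z_i(b)=0$ otherwise.
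5. Put $\Lambda=\max\{1,\max_b\sum_iz_i(b)/C_b\}$ and $x_i=z_i/\Lambda$. Apply Lemma 6 with $x_{I+1}=C-\sum_{i\le I}x_i$.

---

Steps 1 and 3 solve $O(\log|\mathcal C|)$ convex programs. No integer program is needed.

**Theorem 7** *In every $(K,B)$-instance, and for $\beta\ge2$, Algorithm 1 has*

$$\Lambda\le\min\left\{1+\log_2|\mathcal C|,\ \ 6+\frac{16\ln(1800\,\kappa LKB)}{\ln\beta}\right\}.\tag{2}$$

*For every $N$, its prefix $\mathcal S_N$ of size $N$ satisfies*

$$D(\mathcal S_N)\le\beta D(\mathcal S^*)+O\!\left((KB)^4\log^2(2N)/N^2\right)$$

*for all control groups $\mathcal S^*$ with $|\mathcal S^*|\ge8\Lambda N$.*

**Proof** Fractional groups can be scaled down, so $\delta^*$ is nondecreasing. Hence $\delta_{i+1}\ge\delta_i$ and $\delta_{i+2}\ge\theta\delta_i$. The numbers $E_i=s_i\delta_i$ are nondecreasing and satisfy $E_{i+2}\ge\theta E_i$.

*Competition for a bin.* Since $z_i\le C$, one has $\Lambda\le I\le1+\log_2|\mathcal C|$. For the other bound, put $\kappa_1=3\sqrt K\kappa$. Lemmas 5 and 1(d) give

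$$\|q_i-q_{i+1}\|_\infty\le\kappa_1\delta_{i+1}.$$

Fix $b$, and let $l$ be the last index with $\kappa_1E_l\le C_b$, if one exists. For $i\le l$,

$$s_iq_i(b)\le s_i\left(\frac{C_b}{s_l}+(l-i)\kappa_1\delta_l\right)\le2^{i-l}(1+l-i)\,C_b.$$

These indices contribute at most $4C_b$ to $\sum_iz_i(b)$. Every other index with $z_i(b)>0$ satisfies $C_b/\kappa_1<E_i<C_b/\tau$. There are at most $2+2\ln(\kappa_1/\tau)/\ln\theta$ such indices, and each contributes at most $C_b$. This proves (2).

*Balance before rounding.* Step 4 removes from the distribution $q_i$ a mass of at most $L\tau\delta_i<1/2$. After renormalization, the marginal vector has moved by at most $2\sqrt KL\tau\delta_i$ in Euclidean norm. By Lemma 1(c),

$$|x_i|\ge s_i/(2\Lambda),\qquad\delta(x_i)\le1.01\,\delta_i\qquad(i\le I).\tag{3}$$

*Balance of a prefix.* Let $\mathcal S_N$ end in phase $i$, and let $y=x_1+\dots+x_{i-1}+\lambda x_i$ be as in Lemma 6. The marginal shares of $\mathcal S_N$ and $y$ differ by at most $2\rho_i/N$ in each bin. Therefore

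$$\delta(\mathcal S_N)\le\delta(y)+\xi,\qquad\text{where }\xi=6B\sqrt K\rho_i/N.$$

If $i\ge2$, then (3) also gives

$$2^{i-2}\le s_{i-1}\le2\Lambda(N+\rho_i).\tag{4}$$

Since $L\le B^K$, inequality (2) gives $\Lambda=O(KB\log(2K))$. Thus (4) implies $i=O(\log(2KBN))$, and $4\xi^2$ is within the stated remainder.

If $N<\rho_i$, then $D(\mathcal S_N)\le K\le4\xi^2$. Assume now that $N\ge\rho_i$. For $i\ge2$, inequality (4) gives $2s_{i-1}\le8\Lambda N\le|\mathcal S^*|$. So $i\le I$, and class $i$ contains the size $2s_{i-1}\le|\mathcal S^*|$. For $i=1$, class $i$ contains the size $1$. In both cases, $\delta_i\le\theta\,\delta(\mathcal S^*)$.

By (3) and Lemma 1(b), $\delta(y)\le1.01\theta\,\delta(\mathcal S^*)$. Now apply Lemma 1(a) and the inequality $(u+v)^2\le1.1u^2+11v^2$:

$$D(\mathcal S_N)\le1.56\,\beta^{1/4}D(\mathcal S^*)+4\xi^2\le\beta D(\mathcal S^*)+4\xi^2.\qquad■$$

Taking $N=\lfloor|\mathcal S^*|/(8\Lambda)\rfloor$ gives (1) with $c=16\Lambda$. If this $N$ is zero, take the first unit instead, with the constant in $r$ chosen so that $r(1)\ge K$. Substituting $\kappa=1$, $L\le B^2$ for $K=2$, and $\kappa\le K^{KB/2}$, $L\le B^K$ for $K\ge3$, proves the upper bounds in Theorem 2.

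## 5. Worst-Case Analyses

This section describes a linear system in which each gain in accuracy requires a doubling in the use of a scarce resource. It shows that such a system defeats every ranking, and then builds the system from covariates.

### 5.1 Ladders and Their Realizations

Let $J$ and $g$ be positive integers, and put $\varepsilon_j=2^{-gj}$. All data in the next two definitions are rational.

A **$(J,g)$-ladder** consists of a finite set $\mathcal V$ of nonzero vectors in a coordinate space, a distinguished vector $e_0\in\mathcal V$, and a target $d$. For each $j=0,\dots,J-1$, it must satisfy:

- **(P)** There is a representation $d=\sum_{v\in\mathcal V}\lambda_vv+\zeta$ with $\lambda\ge0$, $\lambda_{e_0}\le2^{j+1}$ and $\|\zeta\|_1\le2\varepsilon_{j+1}$.
- **(D)** There is a vector $w$ with $\langle w,e_0\rangle=1$, with $\langle w,v\rangle\le0$ for all other $v\in\mathcal V$, and with $\langle w,d\rangle\ge2^j$ and $\|w\|_1\le4\cdot2^j/\varepsilon_j$.

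The coefficient $\lambda_{e_0}$ is called the *cost* of a representation.

A **realization** of the ladder uses covariates that all have the same number $B'$ of bins. It consists of disjoint sets of joint bins $\mathcal B_0$ and $\mathcal B_v$ $(v\in\mathcal V)$, a linear map $\Phi$ from marginal vectors to the ladder's space, and a linear map $\Psi$ in the opposite direction. These must satisfy:

- **(R1)** $\Phi a_b=0$ on $\mathcal B_0$ and $\Phi a_b=\alpha_vv$ on $\mathcal B_v$, where $\alpha_v>0$ and $\alpha_{e_0}=1$.
- **(R2)** The uniform distribution $q^\circ$ on $\mathcal B_0$ has uniform marginals.
- **(R3)** For each $v$, there are distributions $\mu_v$ on $\mathcal B_v$ and $\nu_v$ on $\mathcal B_0$ with $A(\mu_v-\nu_v)=\alpha_v\Psi v$.
- **(R4)** $\Phi\Psi$ is the identity, and each column of $\Psi$ sums to zero over each covariate. For some $\sigma>0$, the columns of $\Psi$ have Euclidean norm at most $\sigma$, and the rows of $\Phi$ have Euclidean norm at most $3/\sigma$.

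**Lemma 8** *Suppose that a $(J,g)$-ladder has a realization with at most $K$ covariates and $B'\le B$ bins. If $2^g\ge576\sqrt\beta$, then $c_\beta(K,B)\ge J/16$.*

**Proof** Missing covariates can be given a single bin, which does not affect $D$.

*The instance.* Take a small rational $\eta>0$, and put $p=Aq^\circ+\eta\Psi d$. Then $1/(2B')\le p_m\le3/(2B')$ and $\Phi p=\eta d$. Let $H$ be a large integer that clears all denominators below, and let $\mathcal T$ have $H$ units with marginal shares $p$. Put $2\eta H\mu_{e_0}(b)$ controls in each $b\in\mathcal B_{e_0}$, and call these $2\eta H$ units *scarce*. Put $H$ controls in every other joint bin of the realization.

*Good groups.* With the coefficients from (P), define

$$q^j=q^\circ+\eta\sum_v\frac{\lambda_v}{\alpha_v}(\mu_v-\nu_v).$$

For small $\eta$, this is a distribution. Since $\lambda_{e_0}\le2^{j+1}$, the vector $\mathcal S_j^*=2^{-j}Hq^j$ is a control group. Its marginal error is $-\eta\Psi\zeta$. Lemma 1(a) gives

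$$D(\mathcal S_j^*)\le3\omega_j,\qquad\text{where }\omega_j=B'\sigma^2\eta^2\varepsilon_{j+1}^2.$$

Suppose that a ranking satisfies (1). If $H$ is large enough, then for each $j$ it has a prefix $x^j$ with

$$|x^j|\ge2^{-j}H/c,\qquad D(x^j)\le4\beta\omega_j.\tag{5}$$

It remains to show that (5) forces $c\ge J/16$.

*Use of scarce units.* For small $\eta$, Lemma 1(a,d) and (5) give $\bar x^j_m+p_m\le4/B'$. Hence $D(x^j)\ge B'\|\bar x^j-p\|_2^2/16$, and so $\|\bar x^j-p\|_2\le8\sqrt\beta\sigma\eta\varepsilon_{j+1}$. By (R4),

$$\|\Phi\bar x^j-\eta d\|_\infty\le24\sqrt\beta\,\eta\varepsilon_{j+1}\le\eta\varepsilon_j/24.\tag{6}$$

Let $x'$ be either zero or a prefix $x^{j'}$ with $j'>j$ and $|x'|\le|x^j|/2$. The increment $z=x^j-x'$ is nonnegative and has size at least $|x^j|/2$. By (6),

$$\big\|\Phi Az-|z|\eta d\big\|_\infty\le|x^j|\eta\varepsilon_j/16.$$

Take $w$ from (D). By (R1), the number of scarce units in $z$ is at least

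$$\langle w,\Phi Az\rangle\ge\frac{|x^j|}{2}\,\eta2^j-\frac{4\cdot2^j}{\varepsilon_j}\cdot\frac{|x^j|\eta\varepsilon_j}{16}=\frac{\eta2^j|x^j|}{4}.\tag{7}$$

*Summation.* Write $|x^j|=u_j2^{-j}H/c$, where $u_j\ge1$. Starting from $j=J-1$, repeatedly replace $j$ by $j-\lceil\log_2(2u_j)\rceil$, and stop when the index becomes negative. By (5), each visited prefix is at least twice as large as the previous one. A step from $j$ has length at most $2u_j$, so the visited values $u_j$ sum to at least $J/2$.

The successive increments, beginning from the empty prefix, are disjoint. By (7), together they contain at least $\eta HJ/(8c)$ scarce units. Only $2\eta H$ exist, so $c\ge J/16$. ■

### 5.2 Constructing the Instances

Put $\mathcal L=\log B$ for $K=2$ and $\mathcal L=KB\log K$ for $K\ge3$.

**Lemma 9** *There is an absolute constant $a>0$ such that, whenever $K\ge2$ and $(g+1)J\le a\mathcal L$, some $(J,g)$-ladder has a realization with at most $K$ covariates and at most $B$ bins each.*

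**Proof** Let $n=(g+1)J$, let $e_0,\dots,e_n$ be coordinate vectors, and put

$$v_i=\tfrac12e_{i+1}-e_i,\qquad\mathcal V=\{e_0,v_0,\dots,v_{n-1}\},\qquad d=\sum_{j<J}\varepsilon_je_{(g+1)j}.$$

Each $e_i$ is a nonnegative combination of $\mathcal V$ with cost $2^i$. For (P), represent the terms $0,\dots,j$ of $d$ exactly and leave the others in $\zeta$. For (D), take $w_i=2^i$ for $i\le(g+1)j$ and $w_i=0$ otherwise. So this is a ladder.

Below, $\xi_{k,m}$ denotes the entry of a marginal vector $\xi$ for bin $m$ of covariate $k$, and $\mathbf 1_{k,m}$ denotes the corresponding coordinate vector.

*Two covariates.* Give both covariates the same set of bins. Divide it into blocks $M_0,\dots,M_n,M_*$ with $|M_i|=4^i$ and $|M_*|=4^n$. Let $U_i$ and $U_*$ be the uniform distributions on these blocks. Define

$$(\Phi\xi)_i=2^{-i}\sum_{m\in M_i}(\xi_{1,m}-\xi_{2,m}),\qquad\Psi e_i=\big(2^i(U_i-U_*),\,0\big).$$

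Let $\mathcal B_0$ be the diagonal, $\mathcal B_{v_i}=M_{i+1}\times M_i$ and $\mathcal B_{e_0}=M_0\times M_*$. Take every $\mu_v$ uniform. Take $\nu_{v_i}$ and $\nu_{e_0}$ uniform on the diagonals of $M_i$ and $M_*$, respectively. Conditions (R1)–(R4) hold with $\alpha_{v_i}=2^{-i}$ and $\sigma=\sqrt2$. Fewer than $3\cdot4^n$ bins are used, which proves the case $K=2$.

*Three covariates.* Use the bins $0,\dots,n,*$, and define

$$(\Phi\xi)_i=\xi_{1,i}+\xi_{2,i}-2\xi_{3,i},\qquad\Psi e_i=\tfrac12(\mathbf 1_{1,i}+\mathbf 1_{2,i}-\mathbf 1_{1,*}-\mathbf 1_{2,*}).$$

Again let $\mathcal B_0$ be the diagonal, and put

$$\mathcal B_{v_i}=\{(i+1,*,i),\ (*,i+1,i)\},\qquad\mathcal B_{e_0}=\{(0,*,*),\ (*,0,*)\}.$$

Take every $\mu_v$ uniform. Let $\nu_{v_i}$ and $\nu_{e_0}$ be the point masses at $(i,i,i)$ and $(*,*,*)$. Conditions (R1)–(R4) hold with $\alpha_{v_i}=2$ and $\sigma=1$. Only $n+2$ bins are used. For any fixed $K_0$, this proves the lemma for $3\le K\le K_0$.

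Appendix A treats $K>K_0$, for a sufficiently large absolute constant $K_0$. ■

Choose $g=\lceil\log_2(576\sqrt\beta)\rceil=O(\log\beta)$ and $J=\lfloor a\mathcal L/(g+1)\rfloor$. Lemmas 8 and 9 give $c_\beta(K,B)\ge\max\{1,J/16\}$. This completes the proof of Theorem 2.

The same instances apply to the original objective, with empirical group weights and no allowance in size.

**Corollary 10** *Let $K\ge2$, and let $\mathcal L$ exceed a suitable absolute constant. There are $(K,B)$-instances with arbitrarily large $|\mathcal T|$ in which every ranking has a prefix of size between $2^{-16}|\mathcal T|$ and $|\mathcal T|$ whose MIM-Marginal objective exceeds $2^{\Omega(\mathcal L)}$ times the optimum for that size.*

**Proof** Take $J=17$, the largest $g$ allowed by Lemma 9, and $\beta=4^g/576^2$. In the proof of Lemma 8, condition (5) cannot hold for all $j$ with $c=1$. So for some $j$, the prefix of size $2^{-j}H$ has $D>4\beta\omega_j\ge\beta D(\mathcal S_j^*)$.

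MI is concave in the weight $\pi$ of the control group and vanishes at $\pi=0$ and $\pi=1$. For $\pi\le1/2$, the objective therefore lies between $2\pi D$ and $2D$. Here $2^{-17}\le\pi\le1/2$, so the change of weights costs only a constant factor. ■

## 6. Limitations and Future Research Directions

First, Theorem 2 is a worst-case result, and no experiments are reported. By (2), the size factor is also $O(\log|\mathcal C|)$, so the full loss for $K\ge3$ requires very large pools. The imbalances in the constructed instances are also very small. On a given data set, the computed value $\Lambda$ provides a certificate that may be much better than the worst case.

Second, the matching bounds assume that no marginal bin is nearly empty of treated units. The correct order without this assumption is not determined here.

Finally, the constants and the remainder have not been optimized. For fixed $K$ and $B$, the remainder is asymptotically smaller than the order $1/N$ of the MI caused by random sampling. Its dependence on $K$ and $B$ would need to be reduced before the guarantee is informative for small studies.

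## 7. Conclusion

Nested control groups are essentially free for one covariate, but not for the marginals of several. For equally weighted groups and bins holding at least a $1/(2B)$ share of the treated units, staying within a fixed factor $\beta\ge2$ of the best MI, up to a vanishing remainder, costs a worst-case size factor of order $\log B$ with two covariates and $KB\log K$ with more. A ranking that rations scarce controls among the target sizes attains both orders.

## Appendix A. Proof of Lemma 9 for Many Covariates

The ladder in Section 5.2 uses one coordinate for each doubling of cost. With many covariates, a constant number of coordinates can support order $\log K$ doublings. The use of Fourier characters for this purpose is inspired by the ill-conditioned sign matrices of Håstad (1994) and Alon and Vũ (1997). A large condition number alone is not enough here, because (P) and (D) are needed at every intermediate scale.

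### A.1 A Compressed Ladder

Let $h$ and $n$ be positive integers with $(g+1)J\le nh$. Use coordinate vectors $e_0,\dots,e_{n-1}$, $f_0,\dots,f_{n-1}$ and $e_*$. Partition the indices $0,\dots,J-1$ into the sets

$$G_i=\{j:\ ih\le(g+1)j<(i+1)h\}.$$

For nonempty $G_i$, put $d_i=\varepsilon_{\min G_i}$, and let $d=\sum_id_if_i$, summed over these $i$. For $j\in G_i$, put $\varepsilon_j'=\varepsilon_{j+1}$ if $j+1\in G_i$, and $\varepsilon_j'=0$ otherwise. Let $\mathcal V$ consist of $e_0$, the vectors $2^{-h}e_{i+1}-e_i$ for $i<n-1$, and the vectors

$$v^j=2^{ih-j}(d_if_i-\varepsilon_j'e_*)-e_i\qquad(j\in G_i).$$

Then $e_i$ has a representation of cost $2^{ih}$. Hence $d_if_i-\varepsilon_j'e_*=2^{j-ih}(v^j+e_i)$ has one of cost $2^j$.

To verify (P) at $j\in G_i$, use $v^j$ for the term $d_if_i$. For each earlier nonempty set $G_{i'}$, use its last index, which leaves no error. Leave the later terms of $d$ in $\zeta$. The cost is at most $\sum_{j'\le j}2^{j'}\le2^{j+1}$, and $\|\zeta\|_1\le\sum_{j'>j}\varepsilon_{j'}\le2\varepsilon_{j+1}$.

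To verify (D), give $w$ the coordinates

$$w(e_{i'})=2^{i'h}\quad(i'\le i),\qquad w(f_i)=2^j/d_i,\qquad w(e_*)=2^j/\varepsilon_j,$$

and zero elsewhere. Then $\langle w,d\rangle=2^j$ and $\|w\|_1\le4\cdot2^j/\varepsilon_j$. The sign conditions are immediate except for $v^{j'}$ with $j'\in G_i$, where the condition reads

$$2^j\le2^{j'}+2^j\varepsilon'_{j'}/\varepsilon_j.$$

This is clear for $j'\ge j$. For $j'<j$, it follows from $\varepsilon'_{j'}=\varepsilon_{j'+1}\ge\varepsilon_j$.

Finally, $2^{ih-j}\varepsilon_j\in(2^{-h},1]$ for every $j\in G_i$. Each coefficient $2^{ih-j}d_i$, and each nonzero coefficient $2^{ih-j}\varepsilon_j'$, lies between two such numbers. Thus **every vector in $\mathcal V$ has at most three nonzero entries, each of the form $\pm2^{-s}$ with $0\le s\le h$.**

### A.2 Small Coefficients from Ternary Functions

Let $\ell$ be the largest multiple of ten with $6\cdot2^\ell\le K$, and put $h=\ell/10$. For $\gamma,y\in\mathbb F_2^\ell$, write $\chi_\gamma(y)=(-1)^{\gamma\cdot y}$. For a function $\phi$ on $\mathbb F_2^\ell$, write $\hat\phi(\gamma)=2^{-\ell}\sum_y\phi(y)\chi_\gamma(y)$. Let $\Gamma$ consist of the vectors with Hamming weight between $0.5\ell$ and $0.6\ell$, inclusive. If $K_0$ is large and $K>K_0$, then $|\Gamma|\ge2^\ell/3$.

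**Lemma 11** *For every $\gamma\in\Gamma$ and every integer $0\le s\le h$, there is a random function $\phi:\mathbb F_2^\ell\to\{0,\pm1\}$ with $\mathbb E\phi=2^{-s}\chi_\gamma$. Every outcome has $\hat\phi(\gamma)=2^{-s}$, and has $\hat\phi=0$ on the rest of $\Gamma$.*

**Proof** Choose $\ell/2$ coordinates in the support of $\gamma$. They support a linear code of dimension $s$ whose nonzero words have weight greater than $\ell/10$. This is the Gilbert–Varshamov argument. A ball of radius $\ell/10$ in $\mathbb F_2^{\ell/2}$ has at most $2^{0.37\ell}$ points. The balls around a code of dimension below $h$ therefore leave a point uncovered, and that point can be added as a generator.

Call the code $W$. For a uniformly random $y_0\in\mathbb F_2^\ell$, put

$$\phi(y)=\chi_\gamma(y)\,\mathbf 1[y+y_0\in W^\perp]=2^{-s}\sum_{u\in W}\chi_u(y_0)\chi_{\gamma+u}(y).$$

For nonzero $u\in W$, the vector $\gamma+u$ has weight below $0.5\ell$, and $\mathbb E\chi_u(y_0)=0$. Both claims follow. ■

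### A.3 The Realization

Put $n_0=\lfloor B/2\rfloor$. Use $6\cdot2^\ell$ covariates, each with bins $\pm1,\dots,\pm n_0$. Arrange them in three blocks, each containing one pair of covariates for every $y\in\mathbb F_2^\ell$. Let $y(k)$ be the label of the pair containing covariate $k$. With coordinates indexed by $\Gamma\times\{1,\dots,n_0\}$, define

$$(\Phi\xi)_{\gamma,i}=2^{-\ell-1}\sum_k\chi_\gamma(y(k))(\xi_{k,i}-\xi_{k,-i}),\qquad\Psi e_{\gamma,i}=\frac16\sum_k\chi_\gamma(y(k))(\mathbf 1_{k,i}-\mathbf 1_{k,-i}).$$

By orthogonality of characters, $\Phi\Psi$ is the identity. The norm of any row of $\Phi$ times the norm of any column of $\Psi$ equals one. Hence (R4) holds.

Given $i$ and a ternary function $\phi$, the *setting* $(i,\phi)$ fills a block as follows. Pair $y$ receives $(i,i)$ if $\phi(y)=1$, and $(-i,-i)$ if $\phi(y)=-1$. If $\phi(y)=0$, it receives $(i,-i)$ or $(-i,i)$ with equal probability. The block then contributes exactly $\sum_{\gamma\in\Gamma}\hat\phi(\gamma)e_{\gamma,i}$ under $\Phi$.

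Let $\mathcal B_0$ contain all joint bins obtainable with $\phi=0$ in all three blocks and arbitrary indices $i$. Then $\Phi a_b=0$ on $\mathcal B_0$, and (R2) holds by symmetry.

Identify the coordinates of the compressed ladder with distinct elements of $\Gamma\times\{1,\dots,n_0\}$. Write $v\in\mathcal V$ as a sum of three terms, each zero or of the form $\pm2^{-s}e_{\gamma,i}$. Assign the terms to the blocks by a uniformly random permutation. For a nonzero term, use the setting $(i,\pm\phi)$ with $\phi$ from Lemma 11. For a zero term, use the setting $(1,0)$.

Let $\mu_v$ be the law of the resulting joint bin, and let $\mathcal B_v$ be its support. Every outcome has $\Phi a_b=v$. So the sets of joint bins are disjoint, and (R1) holds with $\alpha_v=1$.

Let $\nu_v$ be the law obtained by keeping the indices $i$ and replacing all three functions by zero. In a block with setting $(i,\phi)$, the expected indicator of covariate $k$ exceeds its value under $(i,0)$ by $\frac12\phi(y(k))(\mathbf 1_{k,i}-\mathbf 1_{k,-i})$. Averaging over the functions and the permutation gives $A(\mu_v-\nu_v)=\Psi v$, which is (R3).

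The construction permits $n=\lfloor(|\Gamma|n_0-1)/2\rfloor=\Omega(KB)$, and $h=\Omega(\log K)$. It therefore applies whenever $(g+1)J\le aKB\log K$, for a small absolute constant $a$. ■
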